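# The Comparator Cost of Learning Reference Levels in a Level-Crossing Analog-to-Digital Converter

Claude

*Autonomous unpublished manuscript*

A level-crossing analog-to-digital converter (LC ADC) can save power by running only $p$ of its $N=2^B$ comparators. The sequential algorithms of Guan, Kozat, and Singer come with a bound that places them within $\varepsilon$ of the best fixed level set after $O(B/\varepsilon^2)$ updates. They use the reconstruction of every candidate set, however, which the powered comparators do not supply. We determine the number of updates needed when only the crossings of $p$ working and $s$ spare comparators are seen. We assume fixed $p\ge2$, large $N$, small $\varepsilon\ge4/N$, ideal timing, and worst-case inputs that return to the bottom of the range at each update. Up to a factor $O(B\log^2(1/\varepsilon))$, the answer is $N/(s\varepsilon^2)$ for $s\ge2$ and $N/\varepsilon^3$ for $s=1$. With no spare, it is $N/\varepsilon^3$ for $p\ge4$, $N/\varepsilon^4$ for $p=3$, and infinite for $p=2$. Amplitude readings on a fixed schedule do not help, and readings at random times count as one spare. The hard inputs swing order $N$ times between updates. For inputs with $K$ monotone pieces between updates, three comparators need only $O(K^2B/\varepsilon^5)$ updates.

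## 1. INTRODUCTION

A level-crossing converter reports the times at which its input passes a reference level [1]. Each level requires a comparator, and each powered comparator consumes energy even while the input is quiet. Guan, Kozat, and Singer [2] therefore proposed to power only $p$ of the $N=2^B$ comparators and to choose them adaptively. Following work on zero-delay quantization [3], they run exponential weights over all $\binom Np$ level sets. Their bound on the excess mean squared error (MSE) after $n$ updates is $O(\sqrt{B/n})$ for fixed $p$. A later paper [4] competes with level sets that change over time.

The weights in [2] depend on the error that every candidate set would have incurred. To make this practical, [2] proposes periodic readings of the input amplitude. Amplitudes are only part of what is missing. The output of a candidate set is the level it crossed most recently, and a comparator that was off has recorded no crossings.

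In this paper, we ask what can be learned from the comparators that are actually on. We find the worst-case learning time, up to logarithmic factors, for every fixed $p\ge2$ and every number of spare comparators. With a bounded number of spares, it is at least linear in $N$, and thus exponential in $B$. Its dependence on the accuracy falls into four regimes. In particular, two comparators with periodic readings cannot in general approach the best pair of levels. Three comparators can approach the best triple, down to the grid resolution, with no readings at all.

Several strands of online learning are close to this question. With $M$ of $M'$ experts visible per round, regret $O(\sqrt{nM'\ln M'/M})$ is attainable [5], but here $M'=\binom Np$ and a candidate's error is not directly visible. Threshold queries placed at quantiles of exponential weights are used in [6]. The value of a second query to a one-dimensional monotone function is studied in [7, 8], and we claim no novelty for the one-dimensional estimator in Appendix C. Costly exploration produces $n^{3/4}$ regret in bilateral trade [9], and rewards given by a bivariate distribution function are treated in [10]. We also use the change-of-measure argument of [11] and the staircase memory of relay hysteresis [12].

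The main new ingredient is a family of waveforms. It hides the best level set among order $N/\varepsilon$ tied candidates, even from a scheme that knows the exact crossing times of its powered comparators.

Section 2 describes the converter and its error. Section 3 gives the lower bound and an algorithm that matches it up to logarithmic factors. Section 4 treats inputs with few swings, and Section 5 summarizes. The proofs are in the appendices.

## 2. MONITORING OF REFERENCE LEVELS

In this section, we specify what the converter observes and write its error in terms of pairs of levels.

### 2.1. An architecture with spare comparators

We normalize the amplitude range to $[0,1]$ and the update interval to length one. The available levels are $\ell=\{(i-\frac12)/N:1\le i\le N\}$. A powered comparator at level $a$ outputs $\mathbf 1\{x_t>a\}$ throughout the interval. Timing is ideal, so we ignore the comparator clock of [2].

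Before each interval, a *scheme* selects a set $L=\{l_1<\dots<l_p\}\subset\ell$ of *working* levels and up to $s\le N-p$ *spare* levels in $\ell$. The choice may be random and may depend on all earlier observations. The scheme sees the outputs of all these comparators. Only the working levels drive the reconstruction.

A scheme may also have *probes*. These are at most $M$ exact readings of $x_t$ per interval, where $M\ge1$ is any fixed number. Their times are chosen before the interval and may be random. We put

$$
s^*=\begin{cases}s+1&\text{with probes,}\\ s&\text{without probes.}\end{cases}
$$

### 2.2. Reconstructed signal and its error

A *burst* is a continuous function $x:[0,1]\to[0,1]$ with finitely many monotone pieces and $x_0=x_1=0$. The input is a sequence of bursts, one per interval, fixed in advance and otherwise arbitrary.

The reconstruction $\hat x_t(L)$ starts at $l_1$ and holds the most recently crossed level of $L$. For a constant level set, this is the reconstruction of [2] from its first crossing onward. The error on a burst is

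$$
e(x,L)=\int_0^1\big(x_t-\hat x_t(L)\big)^2dt. \tag{1}
$$

Our upper bounds use the return to zero, which makes the state of each level set known at update times. Our lower bounds apply equally to any larger class of inputs.

### 2.3. Relays

Fix a time $t$ in an interval. For levels $a,b$, let $R(a,b)=1$ if there is $t'\le t$ in the interval with $x_{t'}>b$ and $x>a$ on $[t',t]$. Otherwise let $R(a,b)=0$. This *relay* can be computed from the comparators at $a$ and $b$, and it is nonincreasing in both arguments.

Apart from the finitely many crossing times, if $\hat x_t(L)=l_c$, then

$$
R(l_r,l_{r+1})=\mathbf 1\{r<c\},\qquad 1\le r<p. \tag{2}
$$

This is clear before the first crossing. Afterward, for $r<c$, take $t'$ next to the last crossing of $l_c$, on the side where $x>l_c$. For $r\ge c$, a relay equal to one would force a crossing of $l_{r+1}$ after the last crossing of $l_c$.

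## 3. THE COST OF APPROACHING THE BEST HINDSIGHT PERFORMANCE

In this section, we bound the learning time from both sides. Throughout, $c$, $C$, and the constants in $O(\cdot)$ are positive and depend only on $p$.

### 3.1. The learning time

Let $\mathcal L$ be the family of $p$-level sets, and let $L_i$ be the working set in interval $i$. The *learning time* $n(\varepsilon)$ is the smallest $n\ge1$ for which some scheme guarantees

$$
\frac1nE\sum_{i=1}^n e\big(x^{(i)},L_i\big)\le\min_{L\in\mathcal L}\frac1n\sum_{i=1}^n e\big(x^{(i)},L\big)+\varepsilon \tag{3}
$$

for all bursts $x^{(1)},\dots,x^{(n)}$. It is infinite if there is no such $n$. We compare it with the quantity $H(\varepsilon)$ in Table 1.

| | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|
| $s^*=0$ | $\infty$ | $N/\varepsilon^4$ | $N/\varepsilon^3$ |
| $s^*=1$ | $N/\varepsilon^3$ | $N/\varepsilon^3$ | $N/\varepsilon^3$ |
| $s^*\ge2$ | $N/(s^*\varepsilon^2)$ | $N/(s^*\varepsilon^2)$ | $N/(s^*\varepsilon^2)$ |

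Table 1: The order $H(\varepsilon)$ of the learning time.

### 3.2. A lower bound for every sequential scheme

**Theorem 1.** *Let $p\ge2$, $N\ge C$, and $1/N\le\varepsilon\le c$. For every $s$, without probes or with any finite number of probes per interval,*

$$
n(\varepsilon)\ge cH(\varepsilon). \tag{4}
$$

The hard inputs are independent, identically distributed bursts. Each oscillates rapidly and then dwells at one value. For one hidden pair of levels, the dwell value is slightly correlated with which of the two was crossed last. Detecting this requires both comparators and a measurement of amplitude. Decoy bursts keep the crossing times from revealing more, unless yet another comparator is used. See Appendix A for the proof.

The readings in [2, Section 3.4] are periodic, and an input can avoid them.

**Corollary 1.** *If the probe times follow a deterministic schedule fixed in advance, the learning time equals the learning time without probes. Hence (4) holds with $s$ in place of $s^*$.*

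See Appendix B for the proof.

### 3.3. A sequential algorithm with limited monitoring

In each interval, we draw a uniform time $t$ and a uniform level $U\in\ell$. We obtain the bit $\xi=\mathbf 1\{x_t>U\}$ from one comparator or one probe, and work with the surrogate error $f(L)=(\xi-\hat x_t(L))^2$. By (2),

$$
f(L)=f_0(L)+\sum_{r=1}^{p-1}d_r(L)\,\phi(l_r,l_{r+1}), \tag{5}
$$

where $d_r=|(\xi-l_{r+1})^2-(\xi-l_r)^2|$ and

$$
(f_0,\phi)=\begin{cases}\big(l_1^2,\;R\big)&\text{if }\xi=0,\\ \big((1-l_p)^2,\;1-R\big)&\text{if }\xi=1.\end{cases}
$$

Both $f_0$ and $d_r$ lie in $[0,1]$ and are known once $\xi$ is known. Only the monotone function $\phi$ must be estimated.

Let $w$ be the current distribution on $\mathcal L$. A *short test* draws $r$ uniformly from $\{1,\dots,p-1\}$, draws $(a,b)$ from the law of $(l_r,l_{r+1})$ under $w$, and observes $R(a,b)$. A *long test* also observes $R(a,b')$ for a third level $b'$, drawn as specified in Appendix C.

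**Algorithm 1: Sequential algorithm with limited monitoring.** Fix $\gamma=2^{-J}$ and $\eta>0$, and start with $w$ uniform. In each interval, do the following.

*Step 1.* Draw $t$ and $U$. If $s^*\ge1$, assign a probe or one spare to $\xi$.

*Step 2.* Assign the other comparators.

- (a) If $s^*\ge4$, draw $L$ from $w$ and run $\lfloor(s^*-1)/3\rfloor$ independent long tests on the spares.
- (b) If $1\le s^*\le3$, run one test, short if $s^*=1$ and long otherwise. Use $(a,b)$ as the working levels $(l_r,l_{r+1})$, and draw the rest of $L$ from $w$ conditioned on them.
- (c) If $s^*=0$, then with probability $\gamma$ use the working comparators for $\xi$ and one test, short if $p=3$ and long if $p\ge4$. Place any unused ones arbitrarily. Otherwise draw $L$ from $w$ and run no test.

*Step 3.* Form the estimate $F(L)$ of $f(L)$ given in Appendix C. Multiply $w(L)$ by $e^{-\eta F(L)}$ and normalize.

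### 3.4. Convergence of the sequential algorithm

**Theorem 2.** *Let $p\ge2$, $p+s^*\ge3$, and $4/N\le\varepsilon\le1/2$. With suitable $\gamma$ and $\eta$, Algorithm 1 satisfies (3) for all sequences of bursts whenever*

$$
n\ge C\,H(\varepsilon)\,B\log^2(1/\varepsilon). \tag{6}
$$

The condition $\varepsilon\ge4/N$ enters because comparators on the grid locate an amplitude only to within one step. See Appendix C for the proof.

### 3.5. Comparison with full monitoring

In the common range of the two theorems, Table 1 gives the learning time to within a factor $O(B\log^2(1/\varepsilon))$. Three consequences follow.

(i) Always $(p+s)\,n(\varepsilon)\ge cN/\varepsilon^2$. Up to a constant, learning costs at least as much comparator time as powering the whole array for $1/\varepsilon^2$ intervals. Recovering the $O(B/\varepsilon^2)$ learning time of [2] requires $p+s\ge cN/B$.

(ii) The hardware of [2], with periodic readings and no spares, lies in the first row of Table 1. Randomizing the reading times moves it to the second row. Taking more readings does not move it further.

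(iii) The factor $N$ comes from the memory of the hold. For a memoryless nearest-level quantizer, one randomly timed probe gives an unbiased estimate of the error of every level set. Exponential weights then needs only $O(B/\varepsilon^2)$ intervals.

The constants in Theorem 1 are not optimized. They are far too poor to give numerical conclusions for the 4-bit converter simulated in [2].

## 4. BURSTS WITH FEW SWINGS

The bursts in Theorem 1 have order $N$ monotone pieces, and we make no lower-bound claim for bandlimited inputs. Many pieces are in fact needed for the learning time to be finite and exponential in $B$.

**Theorem 3.** *Let $p\ge2$, $p+s^*\ge3$, and $4/N\le\varepsilon\le1/2$. If every burst has at most $K$ monotone pieces, with $K$ known, then some scheme satisfies (3) whenever $n\ge CK^2B/\varepsilon^5$.*

We do not claim that these exponents are optimal. See Appendix D for the proof.

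## 5. SUMMARY

We have determined, up to logarithmic factors, how long an LC ADC must observe worst-case bursts before it competes with the best fixed level set. The time is proportional to the number of available levels and inversely proportional to the number of spares, once there are at least two. With fewer spares, the exponent of $1/\varepsilon$ rises from two to three or four, and two comparators alone never suffice. The sharp dependence on the number of swings and the range $\varepsilon<4/N$ remain open.

## APPENDIX

Auxiliary symbols are local to each appendix, except that Appendix D continues Appendix C.

### A. PROOF OF THEOREM 1

*Step 1 (the waveforms).* Measure amplitude in grid steps, so that levels are consecutive integers and errors are multiplied by $N^2$. Assume $N\ge2^{21}p$ and put

$$
k_0=\Big\lfloor\frac{N}{2^{19}p}\Big\rfloor\ge4,\qquad k=512k_0,\qquad W=512k,\qquad \kappa=\frac{k^2}{8W^2}.
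$$

For $1\le r\le p$, let $z_r=(2r-3)W$ and define the *zone* $Z_r=\{z_r-k,\dots,z_r+k\}$. Since $2pW\le N$, we can place the origin so that all zones lie inside the grid.

Write $a_i=-W+i$ and $b_j=W+j$, with $|i|,|j|\le k$, for the levels of $Z_1$ and $Z_2$. A *middle* level is one strictly between these two zones. A working set is *regular* if it has one level in each zone.

Each burst has a short opening transient, a long dwell at a value $y$, and a short closing transient. The opening starts with a fixed sweep to the top of the range, so the initial state of the hold is irrelevant. The closing moves from $y$ to the origin and then follows a fixed path to the bottom. Until Step 5, we count only the dwell error $(y-\hat x)^2$.

*Pin $r$* descends from the top to $z_r-k-\frac12$ and then rises to $y=z_r$. A regular set has error $(l_r-z_r)^2$. A set that misses $Z_r$ has error at least $k^2$.

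A *spiral* is specified by a sign $\sigma$ and counts $h(l)\in\{1,\dots,10k+1\}$ for $l\in Z_1\cup Z_2$. We require $h(a_i)$ to be nondecreasing in $i$ and $h(b_j)$ to be nonincreasing in $j$. After returning to the origin, the input follows $10k+1$ cycles of a fixed triangular wave of amplitude $W+k+\frac12$. Each cycle is an upswing followed by a downswing.

The swings are clipped at half-integer heights. Cycle number $\nu$ passes every middle level, and it passes $l\in Z_1\cup Z_2$ exactly when $\nu\le h(l)$. The monotonicity of $h$ makes this possible. The input then moves from the origin to $y=\sigma W/2$.

Clipping does not move the crossing times that remain. Thus, in a spiral:

- the output of a comparator at $l\in Z_1\cup Z_2$ is determined by $h(l)$;
- the output of a middle comparator is determined by $\sigma$;
- the output of any other comparator is fixed.

Consider a regular set with $l_1=a_i$ and $l_2=b_j$. It holds $b_j$ if $h(b_j)>h(a_i)$, and $a_i$ otherwise. Put $\rho=1$ and $\rho=-1$ in these two cases, and let $d=i+j$ and $\omega=W+(j-i)/2$. The held value is $d/2+\omega\rho$, so the error is

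$$
\frac{d^2}4+\omega^2+\frac{W^2}4+d\omega\rho-\sigma W\Big(\frac d2+\omega\rho\Big). \tag{A.1}
$$

*Step 2 (a law with many tied level sets).* Fix an integer $1\le m\le k_0$. We use three random spirals, each with $\sigma$ uniform.

The *code* has $G$ uniform on $\{2k+1,\dots,3k\}$, $D$ uniform on $\{0,\dots,m-1\}$, and uniform bits $\alpha_i,\beta_j$. These are independent of each other and of $\sigma$. Its counts are

$$
h(a_i)=2(G+i)+\alpha_i,\qquad h(b_j)=2(G+D-j)+\beta_j.
$$

The *decoy* has $G$ uniform on $\{1,\dots,5k\}$ and two uniform bits $\alpha,\beta$, independent of each other and of $\sigma$. Its counts are $h(a_i)=2G+\alpha$ and $h(b_j)=2G+\beta$ for all $i,j$.

The *balancer* will satisfy

$$
E[\rho\mid\sigma]=-\frac{i+j}{4k}+\sigma g(i,j) \tag{A.2}
$$

for a function $g$ chosen below. Whatever $g$ is, the sum of $E\rho$ over the three spirals is

$$
\psi(d)=\Pr(D>d)-\Pr(D<d)-\tfrac12\Pr(D=d)-\tfrac12-\frac d{4k}.
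$$

The terms involving $D$ are constant for $d\le-1$ and for $d\ge m$. In between, their total changes by at most $2/m$ per step. Hence $|\psi|\le2$, and $d\psi(d)$ changes by at most $3+\frac12+1<5$ per step. Define $g=\Gamma/(\omega W)$, where

$$
\Gamma=\frac{\min\{i^2,k_0^2\}+\min\{j^2,k_0^2\}}{\kappa}+3\Big(\frac{d^2}4+\omega^2-W^2\Big)+\omega\,d\,\psi(d).
$$

We check that (A.2) can be realized. A unit step in $i$ or $j$ changes the three terms of $\Gamma$ by at most $16W$, $6W$, and $10W$. Since $\Gamma(0,0)=0$, we have $|\Gamma|\le64kW$. As $\omega\ge W/2$, a unit step changes $g$ by at most

$$
\frac{64}W+\frac{128k}{W^2}\le\frac{128}W=\frac1{4k}.
$$

In particular, $|g|\le\frac12$. For each $\sigma$, the right side of (A.2) therefore lies in $[-1,1]$ and is nonincreasing in $i$ and $j$.

Let $\mathcal D$ be the set of $(i,j)$ at which this right side exceeds an independent uniform variable on $[-1,1]$. This set is downward closed. The counts

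$$
h(a_i)=i+k+1,\qquad h(b_j)=1+\#\{i:(i,j)\in\mathcal D\}
$$

give $\rho=1$ exactly on $\mathcal D$, which proves (A.2).

Put $\Omega=p+3\kappa$. The law $P_0$ picks each pin with probability $1/\Omega$ and each of the three spirals with probability $\kappa/\Omega$. By (A.1) and the choice of $g$, the expected error of a regular set is

$$
\frac1\Omega\Big[\frac{15}{32}k^2+(i^2-k_0^2)_++(j^2-k_0^2)_++\sum_{r\ge3}(l_r-z_r)^2\Big]. \tag{A.3}
$$

An irregular set misses a zone, so the pins alone give it expected error at least $k^2/\Omega$. Thus the minimum is $15k^2/(32\Omega)$. It is attained whenever $|i|,|j|\le k_0$ and $l_r=z_r$ for $r\ge3$. Irregular sets exceed it by at least $k^2/(2\Omega)$.

*Step 3 (favoring one pair).* The *targets* are the $mk_0$ pairs $(i,j)$ with $1\le i\le k_0$ and $0\le i+j<m$. All of them have $|j|\le k_0$.

Fix a target and $0<\lambda\le\frac12$. Let $\mathcal E$ be the event that the burst is a code with $D=i+j$. On $\mathcal E$, put $\chi=1$ if $\alpha_i\ne\beta_j$ and $\chi=-1$ otherwise. Define $P_{ij}$ by

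$$
\frac{dP_{ij}}{dP_0}=1+\lambda\sigma\chi\mathbf 1_{\mathcal E}.
$$

Take a regular set containing $a_i$ and $b_j$. On $\mathcal E$, it has $\rho=1$ exactly when $(\alpha_i,\beta_j)=(0,1)$. Hence $E_0[\chi\mid\mathcal E]=0$ and $E_0[\chi\rho\mid\mathcal E]=\frac12$. By (A.1), its expected error falls by

$$
\frac{\kappa\lambda\omega W}{2\Omega m}\ge\frac{\lambda k^2}{32\Omega m}. \tag{A.4}
$$

On $\mathcal E$, the error of any other regular set does not involve one of the bits $\alpha_i,\beta_j$, so its expectation is unchanged. Irregular sets still have expected error at least $k^2/\Omega$. Thus, under $P_{ij}$, every set other than the regular ones containing $a_i,b_j$ is suboptimal by at least the right side of (A.4).

*Step 4 (what the comparators reveal).* Let $S$ be the set of powered levels. We give the scheme the following observation. A pin or balancer is revealed completely. For a code or decoy, without saying which, we reveal $h(l)$ for $l\in S\cap(Z_1\cup Z_2)$. We also reveal $\sigma$ if $S$ contains a middle level or the scheme has probes. This observation determines all comparator outputs and, when there are probes, the dwell value.

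Say that $S$ *checks* $(i,j)$ if $a_i,b_j\in S$ and $\sigma$ is revealed. Let $\mathrm{KL}_{ij}(S)$ be the Kullback–Leibler divergence of the observation under $P_0$ relative to $P_{ij}$. We claim that

$$
\mathrm{KL}_{ij}(S)\le
\begin{cases}
0&\text{if $S$ does not check }(i,j),\\
\lambda^2/m&\text{always},\\
5\lambda^2/m^2&\text{if }S\cap(Z_1\cup Z_2)=\{a_i,b_j\}.
\end{cases} \tag{A.5}
$$

The likelihood ratio of the observation is $1+\zeta$, where $\zeta=\lambda E_0[\sigma\chi\mathbf 1_{\mathcal E}\mid\text{observation}]$. Since $E_0\zeta=0$ and $|\zeta|\le\frac12$,

$$
\mathrm{KL}_{ij}(S)=-E_0\ln(1+\zeta)\le E_0\zeta^2.
$$

If $S$ does not check the target, one of $\sigma,\alpha_i,\beta_j$ remains uniform given $\mathcal E$, the observation, and the other two. Then $\zeta=0$. In general, $E_0\zeta^2\le\lambda^2P_0(\mathcal E)\le\lambda^2/m$.

In the third case, we may assume $\sigma$ is revealed. An observation compatible with $\mathcal E$ has the form $(2G'+\alpha,\,2G'+\beta,\,\sigma)$ with $k<G'\le4k$. It arises together with $\mathcal E$ with probability $\kappa/(8\Omega mk)$, and from a decoy with probability $\kappa/(40\Omega k)$. Therefore $P_0(\mathcal E\mid\text{observation})\le5/m$, and $E_0\zeta^2\le\lambda^2(5/m)P_0(\mathcal E)$. This proves (A.5).

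Let $I(S)$ be the sum of $\mathrm{KL}_{ij}(S)$ over all targets, and put $q=p+s$. A set $S$ checks at most $\min\{qm,q^2\}$ targets, so

$$
I(S)\le\lambda^2\min\{q,\,q^2/m\}. \tag{A.6}
$$

A regular working set has exactly two levels in $Z_1\cup Z_2$ and no middle level. Counting the comparators needed for a check gives four sharper bounds.

1. If $s^*=0$ and $p=2$, then $I(S)=0$.
2. If $s^*=0$ and $L$ is regular, then $I(S)=0$.
3. If $s^*=0$ and $p=3$, then $I(S)\le5\lambda^2/m^2$. A check uses all three comparators, one of them at a middle level.
4. If $s^*=1$ and $L$ is regular, then $I(S)\le5\lambda^2/m^2$. Either there is no spare, or a check requires the only spare to be at a middle level.

*Step 5 (conclusion).* Return to normalized errors, and suppose a scheme satisfies (3). Feed it independent bursts from $P_0$ or from some $P_{ij}$. The expectation of a minimum is at most the minimum of the expectations. Hence its expected average error exceeds that of the best set for the law by at most $\varepsilon$.

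Let each opening transient last $\theta^2$ and start at an independent uniform time in $[0,\theta]$, which we reveal afterward. Put the closing transient in $[1-\theta,1]$. The probability that any probe hits an opening transient is at most $nM\theta$. Otherwise, everything the scheme sees can be computed from the observations of Step 4 and the start times. Also, (1) differs from the dwell error by at most $3\theta$. Taking $\theta$ small, we obtain a scheme that uses only these observations and has average excess dwell error at most $2\varepsilon$ under each law.

Put $c_0=k^2/(\Omega N^2)$, which lies between two positive constants depending only on $p$. Assume $\varepsilon\le c_0/512$, and choose

$$
m=1\quad\text{or}\quad m=m^*=\Big\lfloor\frac{c_0}{512\varepsilon}\Big\rfloor,\qquad\lambda=\frac{256\,\varepsilon m}{c_0}\le\frac12.
$$

Since $\varepsilon\ge1/N$, we have $m^*\le k^2/(512\Omega N)\le k_0$, as required. The normalized gap (A.4) is at least $8\varepsilon$.

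Let $u_{ij}$ be the fraction of intervals in which $L$ is regular and contains $a_i,b_j$. Step 3 gives $E_{ij}u_{ij}\ge\frac34$. Since $\sum u_{ij}\le1$, the average of $E_0u_{ij}$ over the targets is at most $\frac14$. By Pinsker's and Jensen's inequalities, the divergence of the whole history, averaged over the targets, is at least $\frac12$.

Under $P_0$, Step 2 bounds the expected number of intervals with irregular $L$ by $4\varepsilon n/c_0$. The chain rule for divergence now yields

$$
\frac{mk_0}2\le nI_{\rm reg}+\frac{4\varepsilon n}{c_0}I_{\rm irr}, \tag{A.7}
$$

where $I_{\rm reg}$ and $I_{\rm irr}$ are the largest values of $I(S)$ for regular and irregular $L$. Using $k_0\ge cN$, $m^*\ge c/\varepsilon$, and Step 4, we obtain the following.

| Case | $m$ | $I_{\rm reg}$ | $I_{\rm irr}$ | Consequence of (A.7) |
|---|---|---|---|---|
| $s^*=0$, $p=2$ | $1$ | $0$ | $0$ | contradiction |
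| $s^*=0$, $p=3$ | $m^*$ | $0$ | $O(\varepsilon^2)$ | $n\ge cN/\varepsilon^4$ |
| $s^*=0$, $p\ge4$ | $1$ | $0$ | $O(\varepsilon^2)$ | $n\ge cN/\varepsilon^3$ |
| $s^*=1$ | $m^*$ | $O(\varepsilon^2)$ | $O(\varepsilon)$ | $n\ge cN/\varepsilon^3$ |
| $s^*\ge2$ | $1$ | $O(s^*\varepsilon^2)$ | $O(s^*\varepsilon^2)$ | $n\ge cN/(s^*\varepsilon^2)$ |

This proves (4). □

### B. PROOF OF COROLLARY 1

The scheduled probe times cut each interval into pieces. Given a burst $x$, form $\tilde x$ by placing a time-scaled copy of $x$ in each piece. Every probe of $\tilde x$ reads zero. The comparator outputs on $\tilde x$ can be computed from those on $x$. Each copy starts with the hold at $l_1$, so $e(\tilde x,L)=e(x,L)$ for every $L$.

A scheme without probes can therefore simulate the scheme with scheduled probes on $\tilde x$ and inherit its guarantee. Conversely, probes can always be ignored. □

### C. PROOF OF THEOREM 2

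*Step 1 (estimating a step function).* Let $g:[0,1)\to\{0,1\}$ be monotone, and let $J'\ge1$. Write $I_j(u)$ for the dyadic interval of length $2^{-j}$ containing $u$. Draw $Y$ uniformly from $[0,1)$, $j$ uniformly from $\{0,\dots,J'-1\}$, and $Y'$ uniformly from $I_j(Y)$. Define

$$
\begin{aligned}
G_{\rm short}(u)&=2^{J'}\mathbf 1\{Y\in I_{J'}(u)\}\,g(Y),\\
G_{\rm long}(u)&=g(Y)+J'2^{j+1}\mathbf 1\{Y\in I_{j+1}(u)\}\big(g(Y)-g(Y')\big).
\end{aligned}
$$

Both have expectation $\bar g(I_{J'}(u))$, the mean of $g$ on $I_{J'}(u)$. For $G_{\rm long}$, this follows by telescoping $\bar g(I_{j+1}(u))-\bar g(I_j(u))$ over $j$.

At each scale, $g$ is nonconstant on at most one dyadic interval. Hence $\Pr(g(Y)\ne g(Y')\mid j)\le2^{-j-1}$, and

$$
\int EG_{\rm short}^2\,du\le2^{J'},\qquad\int EG_{\rm long}^2\,du\le2+2J'^2\le4J'^2. \tag{C.1}
$$

Moreover, $G_{\rm short}\ge0$, $|G_{\rm long}|\le(J'+1)2^{J'}$, and $E|G_{\rm long}(u)|\le J'+1$.

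For either estimator, put $\hat g(u)=G(u+2^{-J'})$ if $g$ is nonincreasing and $\hat g(u)=G(u-2^{-J'})$ if $g$ is nondecreasing. Set $G=0$ outside $[0,1)$. The preceding bounds hold for $\hat g$, and monotonicity gives

$$
0\le E\hat g(u)\le g(u),\qquad\int(g-E\hat g)\,du\le2^{-J'}. \tag{C.2}
$$

For $J'=0$ we put $\hat g=0$, and (C.2) still holds. The queries do not depend on the direction of monotonicity, so it suffices to learn that direction afterward.

*Step 2 (one test).* Condition on the past and on $(t,U)$. This fixes $w$, $f$, and $\phi$. Given $r$, let $\pi(a,b)$ be the law of $(l_r,l_{r+1})$ under $w$, with first marginal $\pi(a)$. Let $Q_a$ be the quantile function of $b$ given $a$. Let $J_a$ be the largest integer in $[1,J]$ with $\pi(a)2^{-J_a}\ge\gamma/N$, or zero if there is none.

A test draws $a$ from $\pi$ and applies Step 1 to $g(u)=\phi(a,Q_a(u))$ with $J'=J_a$. Its levels are $b=Q_a(Y)$ and, if it is long, $b'=Q_a(Y')$. When $J_a=0$, take $b'=b$. The direction of monotonicity is given by $\xi$.

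For the drawn $a$ and every $b$, let $\hat\phi(a,b)$ be $1/\pi(a)$ times the average of $\hat g$ over $\{u:Q_a(u)=b\}$. For all other $a$, put $\hat\phi(a,b)=0$. By (C.2), $0\le E\hat\phi\le\phi$ and

$$
\sum_{a,b}\pi(a,b)(\phi-E\hat\phi)\le\sum_a\pi(a)2^{-J_a}\le\sum_a\Big(\frac{2\gamma}N+\gamma\pi(a)\Big)\le3\gamma. \tag{C.3}
$$

By Jensen's inequality and (C.1), each of the at most $N$ values of $a$ contributes at most $1/\gamma$ (short) or $4J^2$ (long) to $\sum\pi(a,b)E\hat\phi^2$. For a long test, we also have $|\hat\phi|\le(J+1)N/\gamma$ and $E|\hat\phi|\le J+1$.

Define $\hat f(L)=f_0(L)+(p-1)d_r(L)\hat\phi(l_r,l_{r+1})$. Averaging over $r$ and using (5), we get

$$
0\le E\hat f(L)\le f(L),\qquad\sum_Lw(L)\big(f(L)-E\hat f(L)\big)\le3p\gamma. \tag{C.4}
$$

Also, $\sum_Lw(L)E\hat f(L)^2$ is $O(N/\gamma)$ for a short test and $O(NJ^2)$ for a long test.

*Step 3 (the estimate $F$).* In cases (a) and (b) of Algorithm 1, put $X=\hat f$. In case (c), put $X=\hat f/\gamma$ if a test is run and $X=0$ otherwise. Let $k=\lfloor(s^*-1)/3\rfloor$ in case (a) and $k=1$ otherwise. The estimate $F$ is the average of the $k$ independent copies of $X$.

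Write $\mu_L=EX(L)=E\hat f(L)\in[0,1]$ and $v_L=EX(L)^2$. Step 2 gives $\sum_Lw(L)v_L/k\le CV$, where

$$
V=\begin{cases}
NJ^2/k&s^*\ge2,\\
N/\gamma&s^*=1,\\
NJ^2/\gamma&s^*=0,\ p\ge4,\\
N/\gamma^2&s^*=0,\ p=3.
\end{cases} \tag{C.5}
$$

Since $k\le N$, we have $V\ge1$. Take $\eta=c\gamma/V$ with $c$ small.

For short tests, $X\ge0$. For long tests, $|X|\le CJN/\gamma$ in cases (a) and (b), and $|X|\le CJN/\gamma^2$ in case (c). Thus $\eta X/k\ge-1$ always, and $\eta|X|/k\le1$ for long tests. The inequality $e^{-z}\le1+z^2-z$, valid for $z\ge-1$, gives

$$
Ee^{-\eta F(L)}\le\Big(1-\frac{\eta\mu_L}k+\frac{\eta^2v_L}{k^2}\Big)^k.
$$

If $k>1$, the right side is at most $e^y$, where $y=-\eta\mu_L+\eta^2v_L/k$. In that case $E|X|\le CJ$, so $\eta E|X|\le1$ and

$$
\frac{\eta^2v_L}k\le\frac{\eta\max|X|}k\cdot\eta E|X|\le1.
$$

Hence $|y|\le1$ and $e^y\le1+y+y^2$, with $y^2\le\eta^2+\eta^2v_L/k$. For every $k\ge1$, we conclude that

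$$
E\sum_Lw(L)e^{-\eta F(L)}\le1-\eta\sum_Lw(L)\mu_L+C\eta^2V. \tag{C.6}
$$

*Step 4 (summing over intervals).* Let $L^*$ be the best set in hindsight. It is deterministic because the input is fixed in advance. The weight update gives

$$
\sum_{i=1}^n\ln\sum_Lw_i(L)e^{-\eta F_i(L)}\ge-\eta\sum_{i=1}^nF_i(L^*)-\ln|\mathcal L|.
$$

Take expectations and apply $\ln z\le z-1$, (C.6), and (C.4). This yields

$$
\frac1nE\sum_{i=1}^n\Big[\sum_Lw_i(L)f_i(L)-f_i(L^*)\Big]\le\frac{\ln|\mathcal L|}{\eta n}+C\eta V+3p\gamma.
$$

It remains to return to the true error. We have $|E[\xi\mid t]-x_t|\le1/(2N)$. Therefore $Ef(L)-e(x,L)$ equals a term independent of $L$, up to an error of at most $1/N$. The working set has law $w$, except in case (c) with probability $\gamma$. Since $\ln|\mathcal L|\le pB$, the excess error in (3) is at most

$$
\frac{CVB}{\gamma n}+C\gamma+\frac2N. \tag{C.7}
$$

Choose $\gamma=2^{-J}$ within a factor of two of $c\varepsilon$, so that $J=O(\log(1/\varepsilon))$. As $2/N\le\varepsilon/2$, the bound (C.7) is at most $\varepsilon$ once $n\ge CVB/\varepsilon^2$. Substituting (C.5), with $k\ge s^*/6$, proves (6). □

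### D. PROOF OF THEOREM 3

In the definition of $R$, it suffices to try one $t'$ from each monotone piece of the burst up to time $t$. We take the start of a decreasing piece and the end of an increasing one. Thus $\{R=1\}$ is a union of at most $K$ quadrants $\{a<a_0,\ b<b_0\}$.

We replace the test of Appendix C by the following one. Given $r$, choose a set $\mathcal A$ of $O(K/\gamma)$ levels that contains the two extreme levels. We require that $l_r$ lie strictly between any two consecutive points of $\mathcal A$ with $w$-probability at most $\gamma/K$. Choose $\mathcal B$ in the same way for $l_{r+1}$. Observe $R$ at one uniformly random pair of $\mathcal A\times\mathcal B$.

Let $(a^*,b^*)$ be $(a,b)$ rounded into $\mathcal A\times\mathcal B$, upward if $\xi=0$ and downward if $\xi=1$. Put

$$
\hat\phi(a,b)=|\mathcal A||\mathcal B|\,\mathbf 1\{(a^*,b^*)\text{ was observed}\}\,\phi(a^*,b^*).
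$$

Then $\hat\phi\ge0$, $E\hat\phi\le\phi$, and $E\hat\phi^2=O(K^2/\gamma^2)$. Rounding changes $\phi$ only if $a$ or $b$ lies strictly inside a gap that contains a corner coordinate of one of the quadrants. There are at most $K$ such gaps on each axis, so the left side of (C.3) is at most $2\gamma$.

The test and the bit $\xi$ need three comparators, or two comparators and a probe. These are available because $p+s^*\ge3$. Run the test with probability $\gamma$, as in case (c). Steps 3 and 4 of Appendix C then apply with $V=K^2/\gamma^3$, and (3) holds for $n\ge CK^2B/\varepsilon^5$. □
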